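# RELIABILITY OF INTERVAL PREDICTORS OF MINIMUM EMPIRICAL WIDTH: A SHARP DOUBLE-LOGARITHMIC BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract:** An interval predictor with a spherical parameter set is identified by a linear program whose cost contains one weight, ideally the expected norm of the regressor. Replacing this unknown expectation by its sample mean gives the consistent model of minimum empirical width, but takes the problem outside the theory of scenario optimization. In this paper we determine the worst-case reliability of that model. With $n$ regressors and $N$ independent observations, its probability of misprediction is $O(n\ln\ln N/N)$ for every distribution, and this order is attained when $10\le n\le\sqrt N$ and $N$ is large. Thus the scenario rate $n/N$ fails, while the logarithm in the Vapnik-Chervonenkis rate can be replaced by a double logarithm. If the weight may depend on the data arbitrarily, the full logarithm is necessary.

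**Keywords:** Identification, Interval predictors, Scenario optimization, VC theory.

## 1. INTRODUCTION

An interval predictor assigns to each regression vector a range of values for the output. It is useful if this range is narrow, and if future outputs are guaranteed to fall in it with high probability. In (Calafiore *et al.*, 2002) both requirements are addressed by selecting the smallest model that agrees with the observations, and then certifying it by a bound that does not depend on the data generation mechanism (DGM).

The basic model of that work lets the regression parameter vary in a ball of radius $r$, and adds a noise bounded by $\gamma$. Its size is $\gamma+\alpha r$, where the weight $\alpha$ is fixed in advance. The authors observe that this size measures the average amplitude of the interval when $\alpha$ is the expected norm of the regressor. That expectation, however, is a feature of the unknown DGM. The obvious substitute is the sample mean, and this raises a question: How reliable is the model when the same data supply both the constraints and the weight?

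One might expect a single estimated number to be harmless. The purpose of this paper is to find its exact cost, up to constant factors. For $n$ regressors and $N$ i.i.d. observations, a fixed weight gives a misprediction probability of order $n/N$. We prove the following.

i) With the sample mean as weight, the misprediction probability is $O(n\ln\ln N/N)$ for every DGM.

ii) This order is attained by some DGM, whenever $10\le n\le\sqrt N$ and $N$ is large.

iii) In the same range, a weight chosen freely after seeing the data can give order $n\ln N/N$, even if it is arbitrarily close to the sample mean.

The original certificates of (Calafiore *et al.*, 2002) rest on VC theory. They were sharpened by the scenario approach, see (Campi and Garatti, 2008), (Campi *et al.*, 2009) and (Garatti *et al.*, 2019), which has also been used for box-shaped and zonotopic parameter sets (Crespo *et al.*, 2014), (Lützow *et al.*, 2025). The logarithm-free bounds of that theory, including the general ones in (Calafiore, 2026), need the predictor to stay unchanged when a correctly predicted observation is added. This property is lost here, since a new observation moves the cost. Tuning parameters can be handled with separate validation data (Lam and Qian, 2019), but this changes the estimator. To our knowledge, the best certificate available for the model studied here has been the VC bound of order $n\ln(N/n)/N$. Earlier ideas used in the proofs are credited where they appear.

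## 2. DATA-CONSISTENT MODELS OF MINIMUM EMPIRICAL WIDTH

Let $x(k)=(\varphi(k),y(k))\in X\doteq\mathbb R^{n}\times\mathbb R$, $k=1,\dots,N$, be i.i.d. with unknown distribution $P$. We write $D_N$ for this sample, and $D_I$ for the observations with indices in $I$. A sample *avoids* a set if none of its points lies in the set. The letter $C$ denotes absolute constants, whose value may change.

### 2.1 Spherical models

Consider the model structure

$$y(k)=\varphi^T(k)\theta(k)+e(k),\qquad \|\theta(k)-\theta\|\le r,\quad |e(k)|\le\gamma .$$

A model is a vector $\omega=(\theta,r,\gamma)$ with $r,\gamma\ge0$, and it has $d\doteq n+2$ entries. It is *consistent* with an observation $(\varphi,y)$ if

$$|y-\varphi^T\theta|\le\gamma+r\|\varphi\| . \tag{1}$$

If equality holds, the observation is *on the boundary* of $\omega$. Let $V(\omega)\subseteq X$ be the set where (1) fails. The *reliability* of the model is $R(\omega)\doteq1-P(V(\omega))$.

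**Definition 1.** Given $\alpha\ge0$ and a sample $D$, consider the linear program

$$\text{minimize }\gamma+\alpha r,\ \text{ subject to } r,\gamma\ge0\text{ and (1) for all }(\varphi,y)\in D. \tag{2}$$

The optimal data-consistent model (ODCM) $\omega(\alpha,D)$ is its minimizer of least Euclidean norm.

The program is feasible and bounded below, so the ODCM exists. For fixed $\alpha$, it does not change when observations consistent with it are added. Nor does it change when observations that are not on its boundary are removed. Otherwise, a short step towards the new solution would be feasible for the old program, and would reduce either the cost or, at equal cost, the norm.

### 2.2 The empirical weight

**Definition 2.** The *empirical ODCM* is

$$\hat\omega\doteq\omega(\hat\alpha,D_N),\qquad \hat\alpha\doteq\frac1N\sum_{k=1}^N\|\varphi(k)\| .$$

Among all consistent models, $\hat\omega$ has the least average interval width at the observed regressors.

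For $N\ge d$, put $\ell\doteq2+\ln(N/d)$. Two certificates are known, each with confidence $1-\delta$. For fixed $\alpha$, the scenario bound (Campi *et al.*, 2009) gives

$$1-R(\omega(\alpha,D_N))\le C\,\frac{d+\ln(1/\delta)}{N}. \tag{3}$$

For all models consistent with $D_N$ at once, VC theory (Blumer *et al.*, 1989) gives

$$1-R(\omega)\le C\,\frac{d\,\ell+\ln(1/\delta)}{N}. \tag{4}$$

Section 3 shows that, for $\hat\omega$, the factor $\ell$ in (4) can be replaced by $\ln\ell$. Section 4 shows that no further reduction is possible, and Section 5 lists some open issues.

## 3. RELIABILITY OF THE EMPIRICAL ODCM

The idea of the proof is to split the sample into blocks, and to record a coarse version of the contribution of each block to $\hat\alpha$. Given these records, the weight is essentially fixed. A record can reveal that some small region of $X$, which we call a hole, contains no point of its block. Outside the holes we can argue as for a fixed weight. Inside a hole we use VC theory, which is inexpensive because the hole is small.

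The first lemma is the VC bound in a small region. Localization of this kind produces the iterated logarithms in (Simon, 2015).

**Lemma 1.** Let $U\subseteq X$ be a fixed set with $NP(U)\le T$, where $T\ge d$. Let $t\ge32$ and $N/2\le N'\le N$. The probability that some model $\omega$ is consistent with $N'$ i.i.d. observations and satisfies $NP(V(\omega)\cap U)>t/2$ is at most $2(e^6T/d)^d e^{-t/32}$.

**Proof.** We use double sampling, as in (Blumer *et al.*, 1989). By Chebyshev's inequality, a set of probability above $t/(2N)$ receives at least $t/8$ points of a second sample of size $N'$ with probability at least $1/2$. Random exchanges between the two samples then bound the probability in the statement by $2E[\Pi]\,2^{-t/8}$. Here $\Pi$ is the number of traces of the sets $V(\omega)\cap U$ on the $2N'$ points.

If $Z$ of these points lie in $U$, a trace is determined by $2Z$ affine inequalities in $\omega\in\mathbb R^d$. With $q=d/T$, it follows that

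$$\Pi\le\sum_{j\le d}\binom{2Z}{j}\le q^{-d}(1+q)^{2Z}.$$

Finally, $E(1+q)^{2Z}\le\exp(6qN'P(U))\le e^{6d}$. □

The second lemma produces the holes. It adapts the decomposition into dense sources of (Göös *et al.*, 2016).

**Lemma 2.** Let $g\ge1$ be an integer and let $b,K\ge1$. Every measurable $A\subseteq X^g$ can be partitioned into a remainder of probability at most $e^{-b}$ and finitely many *cells*. Each cell $A'$ has a *hole* $U\subseteq X$ such that $gP(U)\le2(b+1)$ and, for every measurable $V\subseteq X$,

$$P^g(\text{avoid }V\mid A')\le\exp\Big(\frac1K-\frac g2P(V\setminus U)\Big). \tag{5}$$

**Proof.** If $P^g(A)\le e^{-b}$ we stop. Otherwise, for measurable $U$ define

$$\Gamma(U)\doteq P^g(A\cap\{\text{avoid }U\})\,e^{gP(U)/2}.$$

Then $\Gamma(U)\le e^{-gP(U)/2}$ and $\Gamma(\emptyset)>e^{-b}$. Choose $U$ with $\Gamma(U)\ge e^{-1/K}\sup\Gamma$, and let $A'=A\cap\{\text{avoid }U\}$. Since $\Gamma(U)\ge e^{-b-1}$, we have $gP(U)\le2(b+1)$ and $P^g(A')\ge e^{-2b-2}$. The inequality $\Gamma(U\cup V)\le e^{1/K}\Gamma(U)$ is (5). We repeat with $A\setminus A'$. The lower bound on $P^g(A')$ ensures termination. □

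We can now prove the main upper bound.

**Theorem 1.** (Empirical weight). For every $P$, every $N\ge d$ and every $0<\delta<1$, with confidence $1-\delta$,

$$1-R(\hat\omega)\le C\,\frac{d\ln\ell+\ln(1/\delta)}{N}.$$

**Proof.** It suffices to show that, for $t>0$,

$$\text{Prob}\{NP(V(\hat\omega))>t\}\le(C\ell^3)^d e^{-t/64}. \tag{6}$$

We may assume $64d\le t<N$, since (6) is trivial otherwise. In particular $\ell>6$. Set

$$K\doteq\lceil\ell\rceil,\qquad B\doteq128(d\ell+t).$$

*Step 1: general position.* We may assume that, almost surely, no model has more than $d$ observations on its boundary. To see this, add to each output $\sigma$ times an independent standard Gaussian variable, and call the new distribution $P_\sigma$. The property holds for $P_\sigma$. Indeed, the outputs of $d+1$ boundary observations would have to lie in one of finitely many proper subspaces of $\mathbb R^{d+1}$ determined by the regressors.

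The perturbation leaves $\hat\alpha$ unchanged and affects only the right-hand side of (2). The optimal set of a solvable linear program is Lipschitz in the right-hand side, for the Hausdorff distance (Mangasarian and Shiau, 1987). Hence the perturbed least-norm solution $\hat\omega_\sigma$ tends to $\hat\omega$ as $\sigma\to0$. Since $V(\omega)$ is defined by a strict inequality, Fatou's lemma gives $P(V(\hat\omega))\le\liminf P_\sigma(V(\hat\omega_\sigma))$. A second application of Fatou's lemma transfers (6) from $P_\sigma$ to $P$.

*Step 2: candidates.* A *candidate* is a pair $c=(I,F)$, where $I$ is a set of at most $d$ indices and $F$ is a subset of the $2|I|+2$ linear inequalities of program (2) on $D_I$. The number of candidates is

$$M\le(eN/d)^d\,4^{d+1}\le e^{2d\ell}.$$

Let $J_c$ be the set of weights for which $F$ is exactly the set of inequalities that are tight on the whole optimal face of that program. The set $F$ determines this face, so $\omega(\alpha,D_I)$ has the same value $\omega_c$ for all $\alpha\in J_c$. Moreover $J_c$ is an interval: if two weights have the same optimal face, so has every weight between them.

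Put $V_c=V(\omega_c)$, or $V_c=\emptyset$ if $J_c$ is empty, and let $v_c=NP(V_c)$. All these objects depend on the data only through $D_I$.

Let $E_c$ be the event that $\hat\alpha\in J_c$ and all of $D_I$ is on the boundary of $\omega_c$. Taking for $I$ the boundary observations of $\hat\omega$, we see that there is almost surely a candidate for which $E_c$ occurs and $\omega_c=\hat\omega$. We claim that

$$\sum_cE\big[1_{E_c}e^{-v_c/32}\big]\le(2e^2B/d)^d+1. \tag{7}$$

We follow the sampling argument of (Clarkson and Shor, 1989). Fix the data, and let $u_c$ be the number of observations in $V_c$. Keep each observation independently with probability $p=d/B$, and compute the ODCM of the kept data with the original weight $\hat\alpha$.

If $E_c$ occurs, the result is $\omega_c$ whenever $I$ is kept and the $u_c$ observations in $V_c$ are dropped. This has probability at least $p^d(1-p)^{u_c}$. By Step 1, each model arises from at most $2^d$ candidates for which $E_c$ occurs, because $I$ and $\hat\alpha$ determine $F$. Therefore

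$$\sum_c1_{E_c}(1-p)^{u_c}\le(2B/d)^d .$$

Given $D_I$, the count $u_c$ is binomial with mean at most $v_c$. Thus $E[e^{u_c}\mid D_I]\le e^{2v_c}$, and $u_c\le2v_c+B$ except with probability $e^{-B}$. When this bound holds, $p\le1/128$ gives

$$(1-p)^{u_c}\ge e^{-2pu_c}\ge e^{-2d}e^{-v_c/32}.$$

Since $Me^{-B}\le1$, (7) follows.

*Step 3: cells.* For each $g\ge1$, let $S$ be the sum of the regressor norms in a sample of size $g$. Cut the real line at the quantiles of $S$ of orders $j/\lceil e^B\rceil$, $0<j<\lceil e^B\rceil$, and make each quantile a piece by itself. This gives at most $e^{2B}$ pieces. Each is either a point or an interval of probability at most $e^{-B}$.

Apply Lemma 2 with $b=3B$ to the preimage of each piece, and call the remainders *exceptional cells*. We obtain a finite partition of $X^g$ with three properties.

(a) The exceptional cells have total probability at most $e^{-B}$.

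(b) Every other cell satisfies (5), with a hole such that $gP(U)\le8B$.

(c) Draw a sample from $P^g$, and redraw it from $P^g$ conditioned on its cell. For any fixed half-line, the probability that it contains exactly one of the two values of $S$ is at most $e^{-B}$.

Property (c) holds because both values lie in the same piece, and a half-line splits at most one piece.

*Step 4: decoupling the weight.* Divide the indices into $K$ fixed blocks of sizes $\lfloor N/K\rfloor$ or $\lceil N/K\rceil$. Given a candidate $c=(I,F)$, delete $I$ to obtain $K$ *reduced blocks*, ignoring any empty ones. Let $\mathcal F_c$ be the $\sigma$-field generated by $D_I$ and by the cells in which the reduced blocks fall. Conditionally on $\mathcal F_c$, these blocks are independent, and each is distributed as a sample conditioned on its cell. Put $\pi_c=\text{Prob}(E_c\mid\mathcal F_c)$.

Redraw the reduced blocks within their cells, one at a time. Since $J_c$ is an interval, the indicator of $E_c$ can change at a given step only if one of two half-lines separates the old and the new sum of that block. These half-lines depend only on $D_I$ and on the other blocks, so (c) applies. Hence the initial and final indicators differ with probability at most $2Ke^{-B}$.

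The two indicators are conditionally i.i.d. given $\mathcal F_c$. It follows that

$$E[1_{E_c}(1-\pi_c)]=E[\pi_c(1-\pi_c)]\le Ke^{-B}.$$

Using $1_{E_c}\le\pi_c+1_{E_c}(1-\pi_c)$, we conclude that for every event $Z$

$$\text{Prob}(E_c\cap Z)\le E\big[1_{E_c}\text{Prob}(Z\mid\mathcal F_c)\big]+Ke^{-B}. \tag{8}$$

*Step 5: outside the holes.* Call a block *light* for $c$ if it contains at most $2d/K$ indices of $I$. At least half of the blocks are light. Since $N>64d$ and $N/K\ge4$, each light block has at least $N/(2K)$ indices after reduction. Together they therefore have at least $N/4$.

Let $Z_c$ be the event that $v_c>t$, that $D_N$ avoids $V_c$, and that every light reduced block falls in a non-exceptional cell whose hole satisfies $NP(V_c\cap U)\le t/2$. All these conditions except avoidance are $\mathcal F_c$-measurable, and they imply $P(V_c\setminus U)\ge v_c/(2N)$. Multiplying (5) over the light blocks gives

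$$\text{Prob}(Z_c\mid\mathcal F_c)\le1_{\{v_c>t\}}\,e^{1-v_c/16}\le e^{1-t/32}e^{-v_c/32}.$$

By (7) and (8),

$$\sum_c\text{Prob}(E_c\cap Z_c)\le(CB/d)^d e^{-t/32}+MKe^{-B}. \tag{9}$$

*Step 6: inside the holes.* Choose a block and delete at most $h=2d/K$ of its indices. The number of such choices is at most $K(eN/h)^h\le Ke^{4d}$. This estimate is the reason for taking about $\ell$ blocks.

If the rest of the block falls in a non-exceptional cell, its hole satisfies $NP(U)\le16KB$. The hole is independent of the observations outside the block, and there are at least $N/2$ of those. Let $\mathcal H$ be the event that, for some such choice, a model consistent with $D_N$ has $NP(V(\omega)\cap U)>t/2$. Conditioning on the block and applying Lemma 1, we get

$$\text{Prob}(\mathcal H)\le2Ke^{4d}(16e^6KB/d)^d e^{-t/32}. \tag{10}$$

*Step 7: conclusion.* Suppose that $NP(V(\hat\omega))>t$, and take a candidate $c$ such that $E_c$ occurs and $\omega_c=\hat\omega$. Then $Z_c$ occurs, or $\mathcal H$ occurs, or a reduced block of $c$ falls in an exceptional cell. By (a), the last possibility has probability at most $MKe^{-B}$ over all candidates.

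Since $2MKe^{-B}\le e^{-t}$, (9) and (10) give

$$\text{Prob}\{NP(V(\hat\omega))>t\}\le(CK^2B/d)^d e^{-t/32}.$$

Finally, $B/d\le128\ell(1+t/d)$ and $(1+t/d)^d\le64^de^{t/64}$. This proves (6). □

The result extends to models with several weights. Given nonnegative measurable functions $\psi_1,\dots,\psi_\nu$, replace the half-width in (1) by $\gamma+\sum_jr_j\psi_j(\varphi)$, with all $r_j\ge0$. Box-shaped parameter sets correspond to $\psi_j(\varphi)=|\varphi_j|$.

**Theorem 2.** (Several empirical weights). Let $d=n+\nu+1\le N$ and $\ell=2+\ln(N/d)$. Let $\hat\omega$ be the least-norm consistent model of minimum empirical width. For every $P$, with confidence $1-\delta$,

$$1-R(\hat\omega)\le C\,\frac{d\ln(\nu\ell)+\ln(1/\delta)}{N}.$$

**Proof.** The weight and the block sums now lie in $\mathbb R^\nu$. The proof of Theorem 1 needs two changes.

First, the program on $D_I$ has at most $3d$ inequalities, so $M\le e^{2d\ell}$ still holds. Modulo its lineality space, on which the cost vanishes, its feasible set is generated by at most $8^d$ points and $8^d$ rays. The optimal face is determined by the order of the costs of the points and by the signs of the costs of the rays. Membership in $J_c$ is therefore decided by at most $e^{5d}$ half-spaces, which replace the two half-lines of Step 4.

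Second, the quantiles of Step 3 must be replaced. Under any distribution, a class of sets of VC-dimension $D$ has an $\varepsilon$-cover, for the probability of the symmetric difference, of size at most $e(D+1)(2e/\varepsilon)^D$ (Haussler, 1995). Apply this to the half-spaces of $\mathbb R^\nu$ and the law of $S$, with $D=\nu+1$ and $\varepsilon=e^{-B}$. The half-spaces of the cover cut $\mathbb R^\nu$ into at most $e^{C\nu^2B}$ pieces. Using these pieces and $b=C\nu^2B$, we obtain (a), then (b) with $C\nu^2B$ in place of $8B$, and (c) for half-spaces with $2e^{-B}$ in place of $e^{-B}$.

The error term in (8) is multiplied by $e^{5d}$, which is absorbed by $e^{-B}$. The bound (10) is multiplied by $(C\nu^2)^d$. Hence (6) holds with $C\nu^2\ell^3$ in place of $C\ell^3$. □

## 4. WORST-CASE DATA GENERATION MECHANISMS

We return to spherical models. We shall construct a DGM for which the digits of $\hat\alpha$ record how often certain rare points have been observed. Program (2) reads these digits, finds points that were never observed, and returns a model that misses them.

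The construction combines ideas from long parametric paths of linear programs (Amenta and Ziegler, 1999), digit extraction by piecewise linear networks (Bartlett *et al.*, 1998), and coupon-collector lower bounds (Auer and Ortner, 2007).

### 4.1 Reading the digits of the weight

Fix integers $L,m\ge2$ and $Q\ge1$, and a function $f:\{0,\dots,m-1\}\to\{0,\dots,Q\}$. For $a=0,\dots,m-1$ let $T_a=[2a,2a+1]$, and define

$$\Psi(s)\doteq\frac12\Big(-s+\sum_{j=0}^{2m-1}(s-j)_+\Big).$$

The function $\Psi(s)-as$ is constant on $T_a$, and grows at rate at least $1/2$ away from it.

Let $h:\mathbb R\to\mathbb R^3$ be the continuous function given by

$$h(s)=\big(2m(s-2a),\ f(a),\ f(a)^2\big)\quad\text{for }s\in T_a,$$

which is affine between consecutive intervals $T_a$ and constant on each side of $[0,2m-1]$. Let $\Lambda\ge2m$ be its Lipschitz constant for the maximum norm. Put $\kappa=1/(4\Lambda)$ and

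$$G(s,z)\doteq\Psi(s)+\kappa\|z-h(s)\|_\infty .$$

At each breakpoint the slope of $\Psi$ increases by $1/2$, while the slope of a component $\kappa h_l$ changes by at most $1/2$. The six functions $\Psi\pm\kappa h_l$ are therefore convex. Consequently $G$ is the maximum of $6(2m+1)$ affine functions, which we call its *pieces*.

For variables $s_0$ and $z_i=(s_i,p_i,q_i)$, $i=1,\dots,L$, and a number $\eta>0$, set

$$\Phi\doteq\sum_{i=1}^L\eta^{i-1}G(s_{i-1},z_i),\qquad\beta_i\doteq(2m\eta)^{i-1}.$$

For a string of digits $b\in\{0,\dots,m-1\}^L$, let $\chi_b\doteq\sum_i\beta_ib_i$.

**Lemma 3.** For all sufficiently small $\eta$ and for every $b$, the minimizers of $\Phi-\chi_bs_0$ form a nonempty bounded set. All of them satisfy $0\le s_0\le2m$, and $p_i=f(b_i)$, $q_i=f(b_i)^2$ for every $i$.

**Proof.** Let $\Delta_i=\text{dist}(s_{i-1},T_{b_i})+\|z_i-h(s_{i-1})\|_\infty$. For a constant $c_i$,

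$$G(s_{i-1},z_i)-b_is_{i-1}\ge c_i+\kappa\Delta_i,$$

with equality if $\Delta_i=0$.

The Lipschitz property gives $|s_i-2m(s_{i-1}-2b_i)|\le2\Lambda\Delta_i$. Dividing by $2m$ and iterating, we find that $s_0-(2m)^{1-i}s_{i-1}$ differs from a constant by at most $\Lambda\sum_{j<i}\Delta_j$. Substituting this in the term $\beta_ib_is_0$, for each $i$, yields

$$\Phi-\chi_bs_0\ge\text{const}+\sum_{j=1}^L\Big(\kappa\eta^{j-1}-m\Lambda\sum_{i>j}\beta_i\Big)\Delta_j,$$

with equality if all $\Delta_j$ vanish. The coefficients are positive for small $\eta$.

All $\Delta_j$ do vanish if we take $p_i,q_i$ as in the statement, $s_L=0$, and recursively $s_{i-1}=2b_i+s_i/(2m)$. The minimizers are thus exactly the points where all $\Delta_j$ vanish, and these have the stated properties. □

We now turn $\Phi$ into data. Assume $n\ge4L+2$ and $2m(L+1)<N$. Put $\sigma=(L+1)/N$, and fix $\eta\le1/(4m^2)$ as in Lemma 3. Name the first $4L+2$ entries of $\theta$

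$$s_0,\ z_1,\dots,z_L,\ u_1,\dots,u_L,\ \zeta,$$

and set $u_{L+1}=0$. Any further entries are multiplied by zero regressor components, and we ignore them.

Let $\rho$ and $Y$ be large constants. Consider a number $\tau\in[0,1]$ and an affine function $a(\theta)=a_0-\xi^T\theta$ that does not involve $\zeta$. We associate with them the two points

$$\varphi=\xi\pm\sqrt{(\rho-\tau)^2-\|\xi\|^2}\;\mathbf e_\zeta,\qquad y=Y+a_0,$$

where $\mathbf e_\zeta$ is the coordinate vector of $\zeta$. Both have $\|\varphi\|=\rho-\tau$. In terms of $w\doteq\gamma+\rho r-Y$, their *upper inequalities* $y-\varphi^T\theta\le\gamma+r\|\varphi\|$ read

$$a(\theta)+\tau r\mp\sqrt{(\rho-\tau)^2-\|\xi\|^2}\;\zeta\le w. \tag{11}$$

The DGM will be supported on three kinds of points.

- *Frame points.* Take both signs and $\tau=0$. Use $a=u_1$, and also $a=\sigma\eta^{i-1}G'(s_{i-1},z_i)+u_{i+1}-u_i$ for each $i=1,\dots,L$ and each piece $G'$ of $G$.
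- *Link points.* Take both signs, $\tau=1$, and $a=u_1-s_0$.
- *Traps* $(i,j)$, for $2\le i\le L$ and $1\le j\le Q$. Take one sign, a given $\tau_{ij}\in[0,1]$, and $a=A(\tfrac12-q_i+2jp_i-j^2)$, where $A$ is a large constant.

**Lemma 4.** The constants $A,\rho,Y$ can be chosen so that the following holds for every $b$ with $b_1\ge1$. Suppose that a sample from the above points contains all frame and link points, and none of the traps $(i,f(b_i))$ with $f(b_i)\ne0$. Then every minimizer of (2) with weight $\alpha=\rho-\chi_b/N$ is inconsistent with all these traps.

**Proof.** Consider first the relaxed program that retains only the upper inequalities of the frame and link points. They imply

$$u_1+(r-s_0)_+\le w,\qquad \sigma\eta^{i-1}G(s_{i-1},z_i)+u_{i+1}-u_i\le w\quad(i=1,\dots,L).$$

They are equivalent to these inequalities if $\zeta=0$, and make them strict if $\zeta\ne0$. Summation gives

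$$(L+1)w\ge(r-s_0)_++\sigma\Phi .$$

For given $r,s_0,z_1,\dots,z_L$, equality is attained by exactly one choice of $(w,u,\zeta)$. This choice has $\zeta=0$ and depends continuously on the given variables.

The cost is $\gamma+\alpha r=Y+w-\chi_br/N$. After subtracting $Y$ and multiplying by $L+1$, it remains to minimize

$$\big[(r-s_0)_+-\sigma\chi_b(r-s_0)\big]+\sigma\big[\Phi-\chi_bs_0\big].$$

Since $1\le\chi_b\le2m$, we have $0<\sigma\chi_b<1$. The first bracket is therefore minimized exactly at $r=s_0$, and the second is described by Lemma 3. In the variables $(\theta,r,w)$, the relaxed minimizers for all strings $b$ thus lie in a bounded set that does not depend on $A,\rho,Y$.

Choose $A$ so that $A/2>|w|+2m$ at all these minimizers. Next choose $\rho$ larger than $1+\|\xi\|$ for all the affine functions used. Finally choose $Y$ so that, at all these minimizers, $\gamma=Y+w-\rho r$ and all residuals $y-\varphi^T\theta=Y+a(\theta)$ are nonnegative.

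The sign constraints and the lower inequalities in (1) then hold at every relaxed minimizer. For the trap $(i,j)$, inequality (11) becomes

$$A\big(\tfrac12-(f(b_i)-j)^2\big)+\tau_{ij}r\le w,$$

which fails exactly when $j=f(b_i)$. The relaxed minimizers are therefore feasible for (2). Hence they are precisely its minimizers, and they miss the stated traps. □

### 4.2 Lower bounds on the misprediction probability

**Theorem 3.** (Sharpness). There is an absolute constant $N_0$ such that the following hold whenever $N\ge N_0$ and $10\le n\le\sqrt N$.

i) For some finitely supported $P$, with probability at least $0.9$, every minimizer $\omega$ of (2) with data $D_N$ and weight $\hat\alpha$ satisfies

$$1-R(\omega)\ge\frac{n\ln\ln N}{60N}.$$

ii) For every $\varepsilon'>0$ there is a finitely supported $P$ with the following property. With probability at least $0.9$, there is a weight $\alpha>0$ with $|\alpha-\hat\alpha|\le\varepsilon'$ for which every minimizer $\omega$ satisfies

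$$1-R(\omega)\ge\frac{n\ln N}{250N}.$$

**Proof.** Let $L=\lfloor(n-2)/4\rfloor$, so that $L-1\ge n/13$. All limits below are for $N\to\infty$, uniformly in $n$. In both parts we shall have $N^{1/5}\le m\le N^{1/4}$, $Q\le m$ and $Q\to\infty$. In particular, $2m(L+1)<N$ for large $N$.

Put $\lambda=\frac12\ln Q$. Give each trap probability $\lambda/N$ and each link point probability $(\ln N)/N$. These probabilities add up to $o(1)$. Divide the rest equally among the $O(N^{3/4})$ frame points.

With probability tending to one, all frame and link points are observed, and the number $b_1$ of link observations is smaller than $m$.

For each $i$, the number of unobserved traps $(i,j)$ has mean $\mu=Q(1-\lambda/N)^N\sim\sqrt Q$. Its variance is at most $\mu$, because the events that different traps are unobserved are negatively correlated. It is thus zero with probability at most $1/\mu$. By Markov's inequality, with probability tending to one, at least half of the $L-1$ values of $i$ have an unobserved trap. A model that misses one trap for each of these values satisfies

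$$1-R(\omega)\ge\frac{(L-1)\lambda}{2N}\ge\frac{n\ln Q}{52N}. \tag{12}$$

*Part i).* Let $k_0=\lceil\ln N\rceil$, let $Q$ be the largest integer with $k_0^Q\le N^{1/4}$, and put $m=k_0^Q$. Write $a\in\{0,\dots,m-1\}$ in base $k_0$ as $\sum_{j=1}^Qa_jk_0^{j-1}$. Let $f(a)$ be the first $j$ with $a_j=0$, or $0$ if there is none. Set $\tau_{ij}=\beta_ik_0^{j-1}$, which is at most $2m^2\eta\le1$.

Let $N_{ij}$ be the number of observations of the trap $(i,j)$. For large $N$,

$$\text{Prob}\{N_{ij}\ge k_0\}\le(e\lambda/k_0)^{k_0}\le N^{-2}.$$

Hence all these counts are smaller than $k_0$ with probability tending to one. For $i\ge2$, they are then the digits of $b_i\doteq\sum_jN_{ij}k_0^{j-1}$. Thus $f(b_i)$ points to an unobserved trap when there is one for that $i$, and is zero otherwise. Moreover,

$$\hat\alpha=\rho-\frac1N\Big(b_1+\sum_{i,j}N_{ij}\tau_{ij}\Big)=\rho-\frac{\chi_b}{N}.$$

Lemma 4 yields (12), and the claim follows from $\ln Q\sim\ln\ln N$.

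*Part ii).* Take $m=\lfloor N^{1/4}\rfloor$, $Q=m-1$, $f(a)=a$ and $\tau_{ij}=0$. For $i\ge2$, let $b_i$ be the index $j$ of an unobserved trap $(i,j)$, or $0$ if there is none. Lemma 4 yields (12) for $\alpha=\rho-\chi_b/N$, and now $\ln Q\sim\frac14\ln N$. Since $\hat\alpha=\rho-b_1/N$, we have $|\alpha-\hat\alpha|\le4m^2\eta/N$. This is at most $\varepsilon'$ if $\eta$ was chosen small enough. □

Part i) shows that (3) is false for the empirical ODCM, whatever the constant and the tie-breaking rule. Part ii) shows that tuning one weight can make the ODCM as unreliable, in order, as the worst consistent model in (4).

**Corollary 1.** (Sample complexity). Let $N^*$ be the least integer such that, for all $N\ge N^*$ and all $P$, one has $R(\hat\omega)\ge1-\epsilon$ with confidence $1-\delta$. There is an absolute $\epsilon_0>0$ such that, for $n\ge10$, $\epsilon\le\min\{\epsilon_0,1/n\}$ and $\delta\le1/2$,

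$$N^*=\Theta\Big(\frac{n\ln\ln(1/\epsilon)+\ln(1/\delta)}{\epsilon}\Big).$$

**Proof.** The upper bound follows by solving the bound of Theorem 1 for $N$.

For the lower bound, take $N=\lfloor n\ln\ln(1/\epsilon)/(61\epsilon)\rfloor$. If $\epsilon_0$ is small, then $N\ge n/\epsilon\ge\max\{n^2,N_0\}$. Theorem 3 gives $R(\hat\omega)<1-\epsilon$ with probability at least $0.9$, so $N^*>N$.

Next let $\varphi=0$, and let $y$ equal $1$ with probability $2\epsilon$ and $0$ otherwise. With probability $(1-2\epsilon)^N$ all observed outputs vanish, and then $R(\hat\omega)=1-2\epsilon$. This gives the term $\ln(1/\delta)/\epsilon$. □

## 5. DISCUSSION AND FUTURE DIRECTIONS

The worst-case reliability of the spherical ODCM depends on how its single weight is obtained. For $10\le n\le\sqrt N$ and large $N$, the misprediction probability has order $n/N$ for a fixed weight, $n\ln\ln N/N$ for the sample mean, and $n\ln N/N$ for a freely tuned weight.

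These results concern orders of growth, and the constants are too large for numerical certification. The DGMs of Section 4 depend on $N$ and use many digits of the weight. Some such precision is unavoidable: if the weight is restricted to a fixed list of $2^b$ values, a union bound gives (3) with $d+b$ in place of $d$. Estimating the weight from separate data also restores (3). Neither device returns, in general, the model of minimum empirical width.

Several questions remain. We have not determined the sharp order for $n<10$ or for $N<n^2$, and we do not know whether the term $d\ln\nu$ in Theorem 2 is needed. For the ellipsoidal models of (Calafiore *et al.*, 2002), the analogous choice is the sample second moment matrix of the regressors as weight matrix. The solution is then no longer piecewise constant in the weight, so Step 2 of our proof does not apply. Finally, the proofs use independence throughout, and dependent observations would require further work.
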